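\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{ex}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}

\title{On the limits of the longest steepest descent curves\\
with given mean width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
{\bf Abstract.} Let $\ga\subset\R^3$ be a steepest descent curve, and let
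$w$ and $V$ be the mean width and the volume of its convex hull. The
question considered is which curves are uniform limits of maximizing
sequences for the ratio $\|\ga\|/w$. It is proved that they are exactly the
plane steepest descent curves, although the supremum of the ratio is $8$
and on plane curves the ratio is at most $4$. Moreover
$$\|\ga\|\le 8w-c\,V^2/w^5$$
with an absolute constant $c>0$, and the exponent of $V$ is best possible.
In particular there is no maximizing curve. In $\R^2$ every steepest descent
curve is the limit of a maximizing sequence.
\end{small}

\section{Introduction}

Let $\ga\subset\R^n$, $n\ge2$, be a curve of length $\|\ga\|\in(0,\infty)$,
with arc length parametrization $x(s)$. It is a \emph{steepest descent
curve}, written $\ga\in\Ga$, if for almost every $s$
\begin{equation}\label{sdc}
\ip{x'(s)}{x(s)-x(\tau)}\ge0,\qquad 0\le\tau\le s .
\end{equation}
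With the opposite orientation these curves are called self-approaching
\cite{IKL} or self-contracted \cite{DLS}, \cite{DDDL}. Let $w(\co\ga)$ be the
mean width of the convex hull of $\ga$. The variational problem
\begin{equation}\label{prob}
\sup\Big\{\frac{\|\ga\|}{w(\co\ga)}:\ \ga\in\Ga,\ \ga\subset\R^n\Big\}
\end{equation}
goes back to Manselli and Pucci \cite{MP}. They showed that its value is
finite, and that for $n=2$ it is $\pi$, attained by a logarithmic spiral.

Longinetti, Manselli and Venturi \cite{LMV} showed that for $n=3$ the value
is at most $8$. Their bound comes from a minimum problem on the sphere, whose
only solutions are the orthants. They also showed that the tangent cone to
the convex hull of the arc already travelled can come arbitrarily near to an
orthant, but is not one at any point where $x'$ exists. The search for a
maximizing curve was left open.

A maximizing sequence for \eqref{prob}, normalized by similarities, has a
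uniformly convergent subsequence. The question studied here is: \emph{which
curves can be the limit?} For $n=2$ the answer is all the curves of $\Ga$.
For $n=3$ it is all the plane curves of $\Ga$, and no other. So a nearly
optimal space curve needs the third dimension, since it is almost twice as
long as any plane curve of $\Ga$ with the same mean width, but it can use
that dimension only on a small scale.

In \S\ref{saw} it is proved that every plane $\ga\in\Ga$ is a uniform limit
of steepest descent polygons of $\R^n$ whose lengths are asymptotically at
least $2^{n-2}$ times the perimeter of $\co\ga$. The starting idea, to double
the length of a segment by a fine saw of cycloidal arcs, is due to Icking,
Klein and Langetepe \cite{IKL}. Here the saw is fitted to an arbitrary tangent
cone, and the operation is iterated.

In \S\ref{sectors} the functional minimized in \cite{LMV} is shown to grow
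linearly away from the orthants. The main step is in \S\ref{volume}, where it
is proved, in every dimension $n\ge3$, that a curve whose tangent cones are
near to orthants on average is near to a two-dimensional plane.

In \S\ref{main} these facts are combined. For $n=3$ they give the answer
stated above and the inequality
\begin{equation}\label{bonnesen}
\|\ga\|\le 8\,w(\co\ga)-c\,\frac{\vol(\co\ga)^2}{w(\co\ga)^5},
\end{equation}
in which neither the constant $8$ nor the exponent $2$ can be lowered. It
follows that \eqref{prob} has no solution for $n=3$, so the existence theorem
of \cite{LMV} does not hold in that case (Remark \ref{correction}). For
$n\ge4$ the description of the limits is obtained only conditionally: it holds
in each dimension in which the orthants are the only solutions of the problem
on the sphere.

\section{Preliminaries and definitions}\label{pre}

The letters $c,C$ denote positive constants depending on $n$ only, which may
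change from line to line. $B$ is the closed unit ball, $\sigma$ is the surface
measure of $S^{n-1}$, and $\omega_n=\sigma(S^{n-1})$. Standard facts on convex
bodies can be found in \cite{Sch}. Curves are said to converge uniformly if
suitable continuous monotone parametrizations of them on $[0,1]$ do. Then
their convex hulls converge in the Hausdorff metric.

For a closed convex cone $T$ let $\widehat T=T\cap S^{n-1}$ and
$T^*=\{\theta:\ip\theta y\ge0\ \ \forall y\in T\}$. The cone $T\ne\{0\}$ will
be called \emph{acute} if $T\subset T^*$. An \emph{orthant} is a cone
generated by an orthonormal basis, and the vectors of the basis are its
\emph{vertices}. Following \cite{LMV}, for $S\subset S^{n-1}$ let
$$\Phi(S,u)=\frac2{\omega_n}\int_S\ip\theta u\,d\sigma(\theta).$$
For the orthant $O=\R^n_+$ and any $u\in\R^n$,
\begin{equation}\label{Phin}
\Phi(\widehat O,u)=\Phi_n\sum_{j=1}^n u_j,\qquad
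\Phi_n:=\frac{2^{2-n}\,\omega_{n-1}}{(n-1)\,\omega_n};
\end{equation}
thus $\Phi_2=1/\pi$ and $\Phi_3=1/8$. In terms of the first intrinsic volume
$V_1$, which does not depend on the ambient space,
\begin{equation}\label{V1}
w(K)/\Phi_n=2^{n-1}V_1(K).
\end{equation}
If $K$ lies in a plane, $2V_1(K)$ is its perimeter $\per K$; the perimeter of
a segment is twice its length.

Let $\ga\in\Ga$ and $K_s=\co x([0,s])$. Condition \eqref{sdc} says that
$|x(s)-x(\tau)|$ is nondecreasing in $s\ge\tau$. The vectors $x(s)-x(\tau)$,
$\tau<s$, are not zero and will be called the \emph{chords at $s$}. Let
$\tau_1\le\tau_2<s$ and $x(s)-x(\tau_i)=r_ib_i$, with $r_i>0$, $|b_i|=1$. Then
$|r_1b_1-r_2b_2|\le r_1$, that is
\begin{equation}\label{chords}
r_2\le 2r_1\ip{b_1}{b_2}.
\end{equation}
Hence the closed convex cone $T_s$ generated by the chords at $s$ is acute.
The tangent and normal cones to $K_s$ at $x(s)$ are $-T_s$ and $T_s^*$.

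The next two results are known. The numbering of \cite{LMV} is that of its
arXiv version.

\begin{proposition}[\cite{LMV0}; {\cite[Proposition 2.7]{LMV}}]\label{deriv}
For $\ga\in\Ga$ the Lipschitz function $w(K_s)$ satisfies, for almost every $s$,
$$\frac d{ds}w(K_s)=\Phi(\widehat{T_s^*},x'(s)),\qquad x'(s)\in\widehat{T_s}.$$
\end{proposition}

\begin{theorem}[{\cite[Theorem 4.2]{LMV}}, based on \cite{Lei}]\label{LMVthm}
If $T\subset\R^3$ is acute and $u\in\widehat T$, then
$\Phi(\widehat{T^*},u)\ge1/8$. Equality holds exactly when $T$ is an orthant
and $u$ is one of its vertices.
\end{theorem}

For $n=2$ let $\alpha,\beta$ be the angles between $x'(s)$ and the two sides
of $T_s$. Then $\alpha+\beta\le\pi/2$, and Proposition \ref{deriv} reads
\begin{equation}\label{plane}
\frac d{ds}\per K_s=\cos\alpha+\cos\beta\ge1 .
\end{equation}
In particular $\|\ga\|\le\per(\co\ga)$, which is the plane inequality of
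\cite{MP}.

\begin{definition}
The \emph{defect} of an acute cone $T\subset\R^n$ is
$$\delta(T)=\min_{a_1,\dots,a_n\in\widehat T}\ \max_{i\ne j}\ip{a_i}{a_j}
\in[0,1].$$
\end{definition}

An acute cone which contains an orthant coincides with it, so $\delta(T)=0$
exactly for the orthants. A positive combination of finitely many chords at
$s$ is the limit of the corresponding combinations at $s'$, as $s'\to s$.
Thus $\delta(T_s)$ is upper semicontinuous in $s$, hence measurable.

\section{Lengthening plane steepest descent curves}\label{saw}

\begin{definition}
A polygon with distinct vertices $y_0,\dots,y_m$ is \emph{strict} if
$$\ip{y_{j+1}-y_j}{y_j-y_i}>0,\qquad 0\le i<j<m.$$
\end{definition}

If $x$ lies on a side with direction $u$ of a strict polygon and $y$ precedes
$x$, then $\ip u{x-y}>0$. So strict polygons belong to $\Ga$, and they remain
strict when their sides are subdivided.

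\begin{lemma}\label{dense}
Every $\ga\in\Ga$ is a uniform limit of strict polygons lying in its affine
hull.
\end{lemma}

\begin{proof}
Moreau's scheme of successive projections \cite{Mor} is used, within the
affine hull of $\ga$. Let $h=\|\ga\|/m$, $x_j=x(jh)$, $\varrho\ge0$ and
$Q_j=K_{jh}+j\varrho B$. Put $y_m=x_m$, and let $y_{j-1}$ be the point of
$Q_{j-1}$ nearest to $y_j$.

Let first $\varrho=0$ and $d_j=y_j-x_j$. As $x_{j-1}\in Q_{j-1}$, one has
$\ip{d_{j-1}}{y_{j-1}-y_j}\le0$. By \eqref{sdc},
$\ip{y_{j-1}-x(s)}{x'(s)}\le0$ for almost every $s\ge(j-1)h$. Hence
\begin{align*}
|d_{j-1}|^2-|d_j|^2&\le2\ip{d_{j-1}}{d_{j-1}-d_j}
\le2\ip{d_{j-1}}{x_j-x_{j-1}}\\
&\le2\int_{(j-1)h}^{jh}\ip{x(s)-x_{j-1}}{x'(s)}\,ds\le h^2,
\end{align*}
and $|d_j|^2\le h\|\ga\|$ for every $j$.

The points $y_j$ depend continuously on $\varrho$, so
$|y_j-x_j|^2\le2h\|\ga\|$ for small $\varrho>0$. If $y_{j+1}\ne y_j$, then
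$y_{j+1}-y_j$ is an outer normal to $Q_j$ at $y_j$, and every $y_i$ with $i<j$
is interior to $Q_j$. Thus, once repeated vertices are deleted, the polygon is
strict. Now let $m\to\infty$.
\end{proof}

\begin{lemma}\label{tooth}
Let $\alpha,\beta\in[0,\pi/2)$, $\alpha+\beta\le\pi/2$, and let
$W\subset\R^2$ be the cone of the vectors with polar angle in
$[-\beta,\alpha]$. For every $\eps>0$ there is a polygon $Z$ from $0$ to
$e_1$ such that:
\begin{enumerate}
\item[(i)] the directions of its sides are interior to $W^*$;
\item[(ii)] for every $k$ the polygon
$Z_k=Z\cup(Z+e_1)\cup\dots\cup(Z+(k-1)e_1)$ is strict;
\item[(iii)] $\|Z\|\ge\cos\alpha+\cos\beta-\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_0=\alpha$ and $t_1=\pi/2-\beta$. For $t\in[t_0,t_1]$ the orthogonal
vectors $f(t)=(\cos t,\sin t)$ and $g(t)=(\sin t,-\cos t)$ belong to $W^*$.
Define the cycloidal arcs
$$X(t)=\int_{t_0}^t\sin\tau\,f(\tau)\,d\tau,\qquad Y(t)=X(t)+\cos t\,f(t).$$
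Then $Y'(t)=-\cos t\,g(t)$ and $Y(t)+\sin t\,g(t)=X(t)+e_1$. Consider the path
made of the arc from $X(t_0)=0$ to $X(t_1)$, the segment to $Y(t_1)$, the arc
from $Y(t_1)$ to $Y(t_0)$, and the segment to $e_1$; some of these may reduce
to points. Their directions are $f(t)$, $f(t_1)$, $g(t)$, $g(t_0)$, and the
total length is
$$\ell=\int_{t_0}^{t_1}(\sin t+\cos t)\,dt+\cos t_1+\sin t_0
=\cos\alpha+\cos\beta .$$
Parametrize the path by arc length and extend it by $z(s+\ell)=z(s)+e_1$.

Let us check that $z$ satisfies \eqref{sdc}. Fix $t$. Since
$\ip{f(t)}{g(\tau)}=\sin(\tau-t)$, the function $\ip{f(t)}{z}$ is
nonincreasing between $Y(t)$ and $e_1$, and nondecreasing on the rest of the
period. So its maximum over the part of the path up to $X(t)$ is attained at
$X(t)$ or at a point $Y(t)-ke_1$, $k\ge1$. But
$$\ip{f(t)}{Y(t)-ke_1-X(t)}=(1-k)\cos t\le0 .$$
This gives \eqref{sdc} on the first arc and, for $t=t_1$, on the first segment.
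Likewise $\ip{g(t)}{z}$ is nonincreasing between $X(t)$ and $Y(t_1)$ and
nondecreasing on the rest of the period, and
$$\ip{g(t)}{X(t)-ke_1-Y(t)}=-k\sin t\le0,\qquad k\ge0 .$$
This gives \eqref{sdc} on the other two pieces.

For $\lambda>0$ let $z_\lambda(s)=z(s)+\lambda se_1$. As $\ip{z'}{e_1}\ge0$,
$$|z_\lambda'|\ge1,\qquad
\ip{z_\lambda'(s)}{z_\lambda(s)-z_\lambda(\tau)}\ge\lambda^2(s-\tau),
\quad\tau\le s.$$
Let $y$ be the piecewise linear interpolation of $z_\lambda$ on a fine
$\ell$-periodic partition containing $0$ and the corners. Then $y'$ is
uniformly close to $z_\lambda'$, so the last inequality holds for $y$ with
$\lambda^2/2$, and $y$ is strict. Also $y'\in W^*+\lambda e_1$, which is
contained in the interior of $W^*$. For small $\lambda$ and a fine enough
partition, $Z=(1+\lambda\ell)^{-1}y([0,\ell])$ has the three properties.
\end{proof}

Let $P\subset\R^n$ be a strict polygon, $I$ one of its sides, $u$ the unit
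direction of $I$, and $e\perp u$ a unit vector. For $x$ in the relative
interior of $I$, project the vectors $x-y$, with $y\in P$ preceding $x$, on
the plane with axes $u,e$. The polar angles of the projections fill an interval
$[-\beta(x),\alpha(x)]\subset(-\pi/2,\pi/2)$ containing $0$. The functions
$\alpha,\beta$ are continuous and do not depend on the part of $P$ after $I$.

\begin{proposition}\label{insert}
Assume $\alpha+\beta\le\pi/2$ on $I$, and let $\eps>0$. Then $I$ can be
replaced by a polygon $I'$ with the same end points, in such a way that the
whole polygon remains strict and
$$\|I'\|\ge\int_I(\cos\alpha+\cos\beta)\,ds-\eps .$$
Moreover $I'$ is uniformly within $\eps$ of $I$, it lies in the plane through
$I$ parallel to $e$, and its sides make acute angles with $u$.
\end{proposition}

\begin{proof}
Let $[p,q]$ be a segment in the relative interior of $I$, and regard $p,q$ as
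vertices. Take $W$ and $Z$ from Lemma \ref{tooth}, for the angles
$\alpha(p),\beta(p)$ and the axes $u,e$. Replace $[p,q]$ by
$p+k^{-1}|q-p|Z_k$. This polygon has length $|q-p|\,\|Z\|$ and tends to $[p,q]$
as $k\to\infty$. Its sides make acute angles with $u$, because $u\in W$.

It must be checked that $\ip v{y-y'}>0$ whenever a side with direction $v$
starts at $y$ and $y'$ is an earlier vertex. Nothing changes for the sides
before $p$. For a new side, if $y'$ does not precede $p$ the inequality is
(ii). If $y'$ precedes $p$, then $\ip v{y-p}\ge0$ by (ii), and
$\ip v{p-y'}>0$ by (i), since $p-y'$ projects to a nonzero vector of $W$. The
side starting at $q$ has $v=u$, and $\ip u\cdot$ increases strictly along the
new sides. For each later side, $\ip v{y-\cdot\,}$ is positive on the compact
set $[p,q]$, hence at the new vertices if $k$ is large.

Choose now finitely many disjoint segments $[p,q]$ such that the sum of the
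numbers $|q-p|(\cos\alpha(p)+\cos\beta(p))$ is within $\eps/2$ of the integral,
and replace them one at a time, from the last to the first.
\end{proof}

\begin{theorem}\label{flex}
Let $\ga\in\Ga$ lie in a two-dimensional plane of $\R^n$, $n\ge2$. There are
strict polygons $P_k\subset\R^n$, converging uniformly to $\ga$, with
$$\liminf_{k\to\infty}\|P_k\|\ge2^{n-2}\per(\co\ga)=w(\co\ga)/\Phi_n .$$
\end{theorem}

\begin{proof}
By Lemma \ref{dense} it can be assumed that $\ga$ is a strict polygon of
$\R^2\subset\R^n$. Apply Proposition \ref{insert} to its sides, from the last
to the first, with $e\in\R^2$. By \eqref{plane}, this gives a strict polygon of
$\R^2$, as near to $\ga$ as desired, of length at least $\per(\co\ga)-\eps$.

If a strict polygon lies in $\R^m$, $m<n$, and $e=e_{m+1}$, then
$\alpha=\beta=0$ on every side. Treating again the sides from the last to the
first, one gets a nearby strict polygon of $\R^{m+1}$ which is at least
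$2-\eps$ times as long. Repeat this $n-2$ times.
\end{proof}

\section{The functional $\Phi$ near the orthants}\label{sectors}

\begin{proposition}\label{local}
Let $n\ge3$. There is $\delta_n>0$ such that
\begin{equation}\label{linear}
\Phi(\widehat{T^*},u)\ge\Phi_n+c\,\delta(T),\qquad u\in\widehat T,
\end{equation}
for every acute cone $T\subset\R^n$ with $\delta(T)\le\delta_n$.
\end{proposition}

\begin{proof}
Let $\delta=\delta(T)$ be attained by $a_1,\dots,a_n$. If $\delta=0$, use
\eqref{Phin}. Let $\delta>0$ be small. There is an orthonormal basis with
$|a_i-e_i|\le C\delta$. Since $\ip y{a_j}\ge0$ on $T$, in this basis
\begin{equation}\label{coarse}
y_j\ge-C\delta,\qquad y\in\widehat T,\quad j=1,\dots,n.
\end{equation}

\emph{Choice of the orthant.} Let
$U_i=\{y\in\widehat T:|y-a_i|\le\delta^{2/3}\}$ and $U=\bigcup U_i$. For
$y\in U_i$, $y'\in U_j$, $i\ne j$,
$$y_j+y_i'=\ip y{y'}-\ip{y-e_i}{y'-e_j}\ge-C\delta^{4/3}.$$
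Let $A$ be the skew-symmetric map with $\ip{Ae_i}{e_j}=\min_{y\in U_i}y_j$ for
$i<j$. Its norm is at most $C\delta$, and
$y_j\ge\ip{Ae_i}{e_j}-C\delta^{4/3}$ for all $j\ne i$ and $y\in U_i$. On $U_i$
one has $\exp(-A)y=y-Ae_i+O(\delta^{5/3})$. So, after rotating $T$ and $u$ by
$\exp(-A)$, it can be assumed that
\begin{equation}\label{fine}
y_j\ge-C\delta^{4/3},\qquad y\in U,\quad j=1,\dots,n,
\end{equation}
while $|a_i-e_i|\le C\delta$ and \eqref{coarse} still hold. Let $O=\R^n_+$.

\emph{The part of $O$ outside $T^*$.} A vector $y\in\widehat T\setminus U$ is
at distance at least $\delta^{2/3}/2$ from every $e_j$. By \eqref{coarse} it
has a coordinate $y_i\ge n^{-1/2}$ and another one $y_l\ge c\,\delta^{2/3}$.
From this, \eqref{coarse} and \eqref{fine}, for a suitable constant $C_1$ the
cone $T^*$ contains every $\theta$ such that
\begin{equation}\label{inside}
\theta_i\ge C_1\delta^{4/3}|\theta|,\qquad
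\theta_i+\delta^{2/3}\theta_l\ge C_1\delta|\theta|\qquad\mbox{for all }i\ne l.
\end{equation}
Indeed the first condition gives $\ip\theta y\ge0$ on $U$, and the second one
gives it on $\widehat T\setminus U$. The subset of $\widehat O$ where
\eqref{inside} fails has measure at most
$C\delta^{4/3}+C\delta\cdot\delta^{1/3}$. Hence, by \eqref{Phin},
\begin{equation}\label{three}
\Phi(\widehat{T^*},u)\ge\Phi_n\sum_ju_j+\Phi(\widehat{T^*}\setminus O,u)
-C\delta^{4/3},
\end{equation}
and the integrand of the middle term is nonnegative.

\emph{The gain.} Let $u_k$ be the largest coordinate of $u$. Then
$\sum|u_j|\ge1+c|u-e_k|$. Using \eqref{fine} if $u\in U$, and \eqref{coarse}
together with $|u-e_k|\ge\delta^{2/3}/2$ otherwise, one gets
$$\sum_ju_j\ge1+c|u-e_k|-C\delta^{4/3}.$$
If $|u-e_k|\ge\delta/3$, then \eqref{linear} follows from \eqref{three}.

Let $|u-e_k|<\delta/3$. By the definition of the defect, some $e_i$ is at
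distance at least $\delta/3$ from $\widehat T$, and necessarily $i\ne k$. Then
$\dist(e_i,T)\ge\delta/6$, so there is a unit vector $\theta^0\in T^*$ with
$\theta^0_i\le-\delta/6$. The box
$$Q=\{\theta:\ \delta/24\le\theta_i\le\delta/12,\quad
2\le\theta_j\le3\ \ (j\ne i)\}$$
satisfies \eqref{inside}. Thus $\theta^0+Q\subset T^*\setminus O$. This set has
volume $\delta/24$, and on it $|\theta|\le C$ and $\ip\theta u\ge1/2$.
Therefore the middle term of \eqref{three} is at least $c\,\delta$, and
\eqref{linear} follows again.
\end{proof}

\begin{theorem}\label{global}
For $n=3$ inequality \eqref{linear} holds for every acute cone.
\end{theorem}

\begin{proof}
The couples $(\widehat T,u)$ with $T$ acute, $u\in\widehat T$ and
$\delta(T)\ge\delta_3$ form a compact set, for the Hausdorff metric. If
$\widehat{T_k}\to\widehat T$, every interior point of $T^*$ belongs to $T_k^*$
for large $k$. So $\Phi(\widehat{T^*},u)$ is lower semicontinuous, by Fatou's
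lemma. By Theorem \ref{LMVthm} its minimum on that compact set is larger than
$1/8$. As $\delta(T)\le1$, it suffices to decrease $c$.
\end{proof}

\section{The volume of the convex hull}\label{volume}

In this section $n\ge3$, and the functional $\Phi$ is not used.

\begin{theorem}\label{rigid}
Let $\ga\in\Ga$ be a curve of $\R^n$ with length $L$ and diameter $D$. If $\Pi$
is the orthogonal projection on a three-dimensional subspace, then
$$\vol\big(\Pi(\co\ga)\big)^2\le C\,D^4L\int_0^L\delta(T_s)\,ds .$$
\end{theorem}

The reason is the following. By \eqref{chords}, in a family of almost
orthogonal chords all but one are short. So each two-dimensional face of the
cone they generate contains a short chord, that is, it passes through a point
which the curve has just left. Near such a face the convex hull has hardly
moved since that time. On the other hand, a fixed fraction of the volume is
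swept at points where the convex hull has advanced at a definite mean speed
over \emph{every} past interval of time.

\begin{lemma}\label{short}
There is $\eps_n>0$ with the following property. If $D=1$ and
$\delta(T_s)<\eps<\eps_n$, there are $s_1<\dots<s_n<s$ such that:
\begin{enumerate}
\item[(i)] every point of $T_s\cap B$ is within $C\eps$ of the cone generated by
the chords $x(s)-x(s_i)$, $i=1,\dots,n$;
\item[(ii)] $|x(s)-x(s_j)|\le C\eps$ for $j\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $a_1,\dots,a_n\in\widehat{T_s}$ with $\ip{a_i}{a_j}<\eps$ for $i\ne j$, and
an orthonormal basis with $|a_i-e_i|\le C\eps$. The points of $T_s\cap B$ have
all coordinates at least $-C\eps$. The linear function
$\ip{\,\cdot}{\sum_{j\ne i}a_j-n\eps a_i}$ is negative at $a_i$, hence at the
unit direction $b_i$ of some chord at $s$. Then $0\le\ip{b_i}{a_j}\le n\eps$
for $j\ne i$, and so $|b_i-e_i|\le C\eps$. This gives (i). Number these chords
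according to their initial times. Then (ii) follows from \eqref{chords}, as
$\ip{b_1}{b_j}\le C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
By scaling let $D=1$, and assume $V=\vol(\Pi K_L)>0$. Choose $s_0$ with
$\vol(\Pi K_{s_0})=V/2$, and define
$$M_s=\Pi K_{\max\{s,s_0\}}\subset\R^3,\qquad0\le s\le L.$$
Each $M_s$ lies in a unit ball, so $\area(\partial M_s)\le4\pi$. The volume of a
convex body is at most the product of its inradius and its surface area. Hence,
after a translation, $M_0\supset\rho B$ with $\rho=V/(8\pi)$. Let
$\eta=\rho/(12L)\le1$, and consider the compact sets
$$\Sigma_s=\{z\in\partial M_s:\ \dist(z,M_\tau)\ge\eta(s-\tau)\ \mbox{ for all }
\tau\in[0,s]\}.$$
They are empty for $0<s\le s_0$. The two claims below give
$V\eta\le C\int_0^L\delta(T_s)\,ds$, which is the assertion.
\end{proof}

\begin{claim}\label{lower}
$\displaystyle\int_{s_0}^L\area(\Sigma_s)\,ds\ge V/4$.
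\end{claim}

\begin{proof}
The rising sun argument of F.~Riesz is applied on each ray from the origin. Let
$R(s,\xi)$, $\xi\in S^2$, be the radial function of $M_s$. It is nondecreasing
and Lipschitz in $s$, because $M_{s+h}\subset M_s+hB\subset(1+h/\rho)M_s$. Put
$$G(s,\xi)=\tfrac13R(s,\xi)^3,\qquad\kappa(\xi)=\frac{G(L,\xi)}{4L}.$$
Let $\mathcal G$ be the closed set of the couples $(s,\xi)$ such that
$$G(s,\xi)-G(\tau,\xi)\ge\kappa(\xi)(s-\tau)\qquad\mbox{for all }\tau\in[0,s].$$
For fixed $\xi$ these are the times at which $G(s,\xi)-\kappa(\xi)s$ equals its
running maximum. The running maximum is Lipschitz. Its derivative is at most
$\partial_sG$ at almost all these times and is zero at the other ones. Its total
increment is at least $G(L,\xi)-G(0,\xi)-\kappa(\xi)L$. Integrating over $S^2$,
\begin{equation}\label{sun}
\iint_{\mathcal G}\partial_sG\,ds\,d\sigma(\xi)\ge V-\frac V2-\frac V4=\frac V4 .
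\end{equation}

Let $(s,\xi)\in\mathcal G$, $z=R(s,\xi)\xi$, $\tau\le s$ and
$q=R(\tau,\xi)/R(s,\xi)$. Then
$$3(1-q)\ge1-q^3\ge\frac{s-\tau}{4L}.$$
If $d=\dist(z,M_\tau)$, then $z\in(1+d/\rho)M_\tau$, so
$d\ge\rho(q^{-1}-1)\ge\rho(1-q)\ge\eta(s-\tau)$. Thus $z\in\Sigma_s$.

If $\nu$ is an outer unit normal to $M_s$ at $z$, the inclusion
$M_{s+h}\subset M_s+hB$ gives $\ip\xi\nu\,\partial_sR\le1$. So
$\partial_sG\le R^2/\ip\xi\nu$, and the right-hand side is almost everywhere the
Jacobian of $\xi\mapsto R(s,\xi)\xi$. The claim follows from \eqref{sun}.
\end{proof}

\begin{claim}\label{upper}
$\area(\Sigma_s)\le C\,\delta(T_s)/\eta$ for every $s>s_0$.
\end{claim}

\begin{proof}
If $\delta(T_s)\ge\eps_n$ this is clear, since $\area(\Sigma_s)\le4\pi$.
Otherwise let $\delta(T_s)<\eps<\eps_n$; it is enough to prove the bound
$C\eps/\eta$. Take $s_1,\dots,s_n$ from Lemma \ref{short}, and put
$$M=M_s,\qquad p=\Pi x(s),\qquad p_i=\Pi x(s_i).$$

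\emph{Step 1: reduction to a slab.} A point $z\in\Sigma_s$ belongs to no
$M_\tau$ with $\tau<s$. So, when $z$ is written as a convex combination of
points of $\Pi x([0,s])$, the point $p$ has positive weight. Hence every plane
supporting $M$ at $z$ contains $p$.

Let $\nu$ be the outer normal of such a plane, and let $Q$ be the cone generated
by the vectors $p-p_i$. The function $\ip\nu\cdot$ is nonnegative on $Q$ and
vanishes at $p-z$. So $p-z$ is not interior to $Q$, and by Lemma
\ref{short}(i) it is within $C\eps$ of the boundary of $Q$ in $\R^3$. By
Carath\'eodory's theorem in a supporting plane, a boundary point of $Q$ is a
combination of at most two generators. Choose for each $i<j$ a plane containing
$p,p_i,p_j$. Then every point of $\Sigma_s$ is within $C\eps$ of one of these
planes.

It remains to bound the area of the part $\Sigma$ of $\Sigma_s$ which is within
$C\eps$ of a fixed plane $H$ containing $p$ and $p_j$, where $j\ge2$. Put
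$$r=|x(s)-x(s_j)|\le C\eps,\qquad M'=M_{s_j},\qquad E=\Pi x([s_j,s]).$$
The distance from $x(s_j)$ is nondecreasing along the curve, so
$E\subset p_j+rB\subset p+2rB$. Moreover $s-s_j\ge r$. Thus
\begin{equation}\label{facts}
M=\co(M'\cup E)\subset M'+rB,\qquad \dist(z,M')\ge\eta r\quad(z\in\Sigma).
\end{equation}
Let $\Sigma^1=\Sigma\cap\co(M'\cup\{p\})$ and $\Sigma^2=\Sigma\setminus\Sigma^1$.

\emph{Step 2: $\area(\Sigma^1)\le C\eps/\eta$.} Let $z\in\Sigma^1$, say
$z=\lambda p+(1-\lambda)m$ with $m\in M'$, $\lambda\in[0,1]$. Then
$z-\lambda(p-p_j)\in M'$. Let $z'$ be the point of $M'$ nearest to $z$. The vector
$\nu'=(z-z')/|z-z'|$ is an outer normal to $M'$ at $z'$, so
$$\eta r\le|z-z'|\le\lambda\ip{\nu'}{p-p_j}.$$
As $|p-p_j|\le r$, the unit vector $e=(p-p_j)/|p-p_j|$ satisfies
$\ip{\nu'}e\ge\eta$.

Let $\Sigma'\subset\partial M'$ be the set of these points $z'$. The orthogonal
projection on $e^\perp$ is injective on $\Sigma'$, with Jacobian at least $\eta$
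almost everywhere. The set $\Sigma'$ has diameter at most $1$ and is within
$C\eps+r$ of $H$, and $e$ is parallel to $H$. So the projection of $\Sigma'$ has
area at most $C\eps$, and $\area(\Sigma')\le C\eps/\eta$.

The nearest point map is $1$-Lipschitz and takes $\partial M$ onto
$\partial M'$. Hence
$\area(\partial M')\le\area(\Sigma')+\area(\partial M\setminus\Sigma^1)$. By
\eqref{facts} and Steiner's formula,
$$\area(\Sigma^1)\le\area(\Sigma')+\area(\partial M)-\area(\partial M')
\le C\eps/\eta+Cr\le C\eps/\eta .$$

\emph{Step 3: $\area(\Sigma^2)\le Cr$.} Let $z\in\Sigma^2$, and let $F$ be the
intersection of $M$ with a supporting plane at $z$. Then $p\in F$ and
$F=\co\big((F\cap M')\cup(F\cap E)\big)$.

If $F$ is a segment, $z$ lies between $p$ and an end point of $F$. That end point
is not in $M'$, because $z\notin\Sigma^1$, so it is in $E$. Thus $z$ belongs to
$\partial M\cap(p+2rB)$, a set of area at most $16\pi r^2$.

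There are at most countably many two-dimensional faces $F$ containing $p$. For
each of them let $F_0=\co(\{p\}\cup(F\cap M'))$, and let $S_F$ be the part in $B$
of the tangent cone to $F$ at $p$. Then
$$F_0\subset F\subset F_0+2rS_F,\qquad F_0\subset p+S_F,\qquad
F_0\cap\Sigma^2=\emptyset .$$
By the monotonicity of mixed areas,
$$\area(F\cap\Sigma^2)\le\area(F_0+2rS_F)-\area(F_0)\le(4r+4r^2)\area(S_F).$$
The sets $S_F$ lie in different planes, and on the boundary of one convex subset
of $B$, namely the part in $B$ of the tangent cone to $M$ at $p$. So their areas
add up to at most $4\pi$. This proves Step 3 and the claim.
\end{proof}

\section{The limits of maximizing sequences and related problems}\label{main}

\begin{theorem}\label{thm2}
For $n=2$ every $\ga\in\Ga$ is the uniform limit of a maximizing sequence for
\eqref{prob}. Equivalently, the upper semicontinuous envelope of the length on
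$\Ga$ is the perimeter of the convex hull.
\end{theorem}

\begin{proof}
The perimeter of the convex hull is continuous, and by \eqref{plane} it is not
smaller than the length. Apply Theorem \ref{flex} with $n=2$.
\end{proof}

\begin{theorem}\label{thm3}
Let $n=3$.
\begin{enumerate}
\item[(a)] Inequality \eqref{bonnesen} holds for every $\ga\in\Ga$, with an
absolute constant $c>0$.
\item[(b)] The supremum \eqref{prob} is $8$, and it is not attained.
\item[(c)] A curve $\ga\in\Ga$ is the uniform limit of a maximizing sequence for
\eqref{prob} if and only if it lies in a plane.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L,D,w,V$ be the length of $\ga$ and the diameter, mean width and volume of
$\co\ga$. By Proposition \ref{deriv} and Theorem \ref{global},
$$w-\frac L8\ge c\int_0^L\delta(T_s)\,ds .$$
In particular $D\le L\le8w$. Theorem \ref{rigid} now gives
$V^2\le Cw^5(8w-L)$, which is (a).

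By (a) and Theorem \ref{flex}, the supremum is $8$ and every plane curve of $\Ga$
is the limit of a maximizing sequence. Conversely, if a maximizing sequence
$\ga_k$ converges to $\ga$, then $\vol(\co\ga_k)\to0$ by (a). So
$\vol(\co\ga)=0$, and $\ga$ lies in a plane.

Finally, a maximizing curve would lie in a plane by (a). Then \eqref{plane} and
\eqref{V1} would give $L\le\per(\co\ga)=4w$, a contradiction.
\end{proof}

In scale invariant form, (a) says that $8-L/w\ge c\,(V/w^3)^2$. The next example
shows that the exponent $2$ cannot be replaced by a smaller one.

\begin{ex}\label{sharp}
For $0<t\le1/2$ there is a curve $\ga_t\in\Ga$ in $\R^3$ with
$$w(\co\ga_t)\le C,\qquad\vol(\co\ga_t)\ge\frac t3,\qquad
\frac{\|\ga_t\|}{w(\co\ga_t)}\ge8-9t^2 .$$
\end{ex}

\begin{proof}
For $0\le t\le1/2$ the polygon $P_t$ with vertices
$$p_0=(-2,-2,0),\quad p_1=(-2,-1,t),\quad p_2=(0,0,0),\quad p_3=(1,0,0)$$
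is strict. Let $Q_t=\co P_t$ and $\Delta_t=\co\{p_0,p_1,p_2\}$; then
$\vol Q_t=t/3$. The polygon is lengthened in three stages, with arbitrarily small
errors $\eps$.

First apply Proposition \ref{insert} to the last side, with $e=e_2$. The angles
$\alpha,\beta$ are those of the plane polygon $P_0$. By \eqref{plane} the side is
replaced by a horizontal polygon $I'$ of length at least
$2V_1(Q_0)-2V_1(\Delta_0)-\eps$.

Let $x$ lie on a side of $I'$, with unit direction $v=(v_1,v_2,0)$, $v_1>0$. The
numbers $\ip v{x-p_0}$ and $\ip v{x-p_2}$ are nonnegative, and their difference is
$2(v_1+v_2)$. Since $p_1=\frac12(p_0+p_2)-e_1+te_3$,
$$\ip v{x-p_1}\ge|v_1+v_2|+v_1\ge\max\{|v_1|,|v_2|\}\ge1/\sqrt2 .$$
The only vertex outside the horizontal plane is $p_1$. So for $e=e_3$ one has
$\alpha=0$ and $\tan\beta\le\sqrt2\,t$ on the sides of $I'$, whence
$\cos\alpha+\cos\beta\ge2-t^2$. In the second stage apply Proposition
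\ref{insert} to these sides, from the last to the first.

In the third stage treat the first two sides of $P_t$ as in the proof of Theorem
\ref{flex}, in the plane of $\Delta_t$ and then orthogonally to it. Their length
becomes at least $4V_1(\Delta_t)-\eps\ge4V_1(\Delta_0)-\eps$.

The resulting strict polygon $\ga_t$ passes through $p_0,\dots,p_3$, is as near to
$P_t$ as desired, and has length at least $(4-2t^2)V_1(Q_0)-C\eps$. The distances
between the vertices of $P_t$ are at most $\sqrt{1+t^2}$ times those for $P_0$. So
$V_1(Q_t)\le\sqrt{1+t^2}\,V_1(Q_0)$, because the mean width of the convex hull of
a finite set does not increase under a $1$-Lipschitz map (the Sudakov--Fernique
inequality, \cite[Theorem 2.2.3]{AT}). As $w=V_1/2$ in $\R^3$ and
$(8-4t^2)/\sqrt{1+t^2}\ge8-8t^2$, the assertion follows for small $\eps$.
\end{proof}

\begin{rem}\label{correction}\rm
Let $n=3$, $W>0$ and $0\le a\le1$. By Theorem \ref{thm3}(b) and scaling, the
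supremum of $\|\ga\|/w(K)^a$, over the convex bodies $K$ with $w(K)\le W$ and the
curves $\ga\in\Ga$ contained in $K$, is $8W^{1-a}$ and is not attained. Theorem 5.7
of \cite{LMV} asserts that a maximum exists. Its proof uses the continuity of the
length under uniform convergence, and Theorem \ref{flex} shows that this fails on
$\Ga$. The results of \cite{LMV} quoted in \S\ref{pre} do not depend on that
theorem.

In the plane, Theorem \ref{thm2} supplies a substitute. For a convex body
$K\subset\R^2$ with interior points,
$$\sup\{\|\ga\|:\ga\in\Ga,\ \ga\subset K\}
=\max\{\per(\co\ga):\ga\in\Ga,\ \ga\subset K\}.$$
The maximum exists by the Arzel\`a--Ascoli theorem. To approach it by lengths,
shrink a maximizer slightly towards an interior point of $K$ and apply Theorem
\ref{thm2}.
\end{rem}

\begin{rem}\rm
Theorems \ref{flex} and \ref{rigid} and Proposition \ref{local} hold for all
$n\ge3$. The restriction to $n=3$ comes only from Theorem \ref{LMVthm}. Suppose
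that for some $n\ge4$ the orthants, with $u$ at a vertex, are the only minimizers of
$\Phi(\widehat{T^*},u)$. Then the proofs of Theorems \ref{global} and \ref{thm3}
apply, with $1/\Phi_n$ in place of $8$ and with the volume of any
three-dimensional projection of $\co\ga$ in place of $V$. In that dimension too,
the supremum \eqref{prob} is not attained, and the limits of the maximizing
sequences are exactly the curves of $\Ga$ lying in a two-dimensional plane.

This hypothesis is not proved here. The analogous statement on the minimum of the
spherical measure is a conjecture of Bezdek \cite[Conjecture 2.17]{Bez}; see
\cite{HPS} for recent bounds.
\end{rem}

For a curve $\ga\in\Ga$ of $\R^3$ which does not lie in a plane, Theorem
\ref{thm3} shows that the upper semicontinuous envelope of the length at $\ga$ is
smaller than $8w(\co\ga)$. Its exact value is left open.

\end{document}
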